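\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\newcommand{\step}[1]{\smallskip\underline{\emph{Step #1.}}}

\begin{document}
\title{\Large\textbf{Alternating Projections with Nonsummable Overrelaxations:\\ Convergence and Exact Exponents}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extending each projection step by a small length $r_k$ is a known way of forcing finite convergence when the solution set has interior points. When it has none, these overrelaxations have been treated as errors and required to be summable. We show that for two closed convex sets in a Euclidean space, the method started in one of the sets converges to a solution however slowly $r_k$ decreases to zero. This is false for three sets. Under H\"older regularity, we also determine the worst-case convergence exponent for $r_k\sim k^{-\alpha}$. Suitable nonsummable overrelaxations double the exponent of the method of alternating projections, and no monotone choice does better.
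\end{abstract}

\section{Introduction}

Let $A$ and $B$ be closed convex subsets of a real Hilbert space $\mathcal H$ which have a common point. We are concerned with the problem
\begin{equation}\label{cfp}
\text{Find}\quad x\in C:=A\cap B.
\end{equation}
Put $X_k:=A$ for even $k$ and $X_k:=B$ for odd $k$. Given positive \emph{overrelaxation parameters} $r_k$ which decrease monotonically to zero, written $r_k\downarrow0$, we study the method
\begin{equation}\label{method}
x_0\in B,\qquad x_{k+1}:=p_k-r_kn_k,
\end{equation}
where
\begin{equation}\label{pdn}
p_k:=P_{X_k}(x_k),\qquad d_k:=\|x_k-p_k\|,\qquad
n_k:=\begin{cases}(x_k-p_k)/d_k,&\text{if } d_k>0,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Thus every nontrivial projection step is continued for an additional length $r_k$. Steps of this kind were used in \cite{BWWX15,Cro04,Pol01}. In the framework of Kolobov, Reich and Zalas \cite{KRZ21,KRZ22}, method \eqref{method} corresponds to two metric projections in cyclic order, with $Q=\mathcal H$ and with the relaxation parameters and overrelaxation functionals equal to one.

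If $\interior C\neq\emptyset$, then the method terminates, provided that $\sum_kr_k=\infty$ \cite{KRZ22} or that $r_k$ decays more slowly than every geometric sequence \cite[Theorem 3.1]{KRZ21}. The second result admits summable sequences. This matters when $\interior C=\emptyset$, because the vectors $r_kn_k$ can then be regarded as summable errors in the method of alternating projections, and weak convergence follows \cite[Theorem 4.1]{KRZ21}. Accordingly, \cite[Corollary 4.3]{KRZ21} uses $r_k=k^{-\alpha}$ with $\alpha>1$ to cover both situations. Summability is also the standard assumption in work on perturbation resilience \cite{BRZ18,Com01,RC26}. For a related finitely convergent method, the convergence result without a Slater point in \cite[Remark 2.6]{BT26} uses square summable steps.

We ask whether the overrelaxations really behave as errors when the interior is empty. Do they have to be summable, and what do they do to the rate of convergence? We answer both questions under either of the following conditions:
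\begin{enumerate}[({H}1)]
\item $\dim\mathcal H<\infty$;
\item $x_0\in\interior B$ and $A\cap\interior B=\emptyset$.
\end{enumerate}

Our first result, Theorem \ref{thm:conv}, says that \emph{method \eqref{method} converges to a solution for every sequence $r_k\downarrow0$}, weakly in case (H2). Neither regularity of the sets nor boundedness of the trajectory is assumed. Note that the $k$th step is a relaxed projection with parameter $1+r_k/d_k$. This parameter may be far greater than $2$, and the squared distance to a solution may then grow by almost $r_k^2$. We show that these increments are paid for by a logarithmic term which measures the angle between $n_k$ and a separating hyperplane (Lemma \ref{lem:energy}). The phenomenon is particular to two sets: for every $\alpha<1/2$ there are three convex cones in $\mathbb R^3$ on which the cyclic method with $r_k\sim k^{-\alpha}$ escapes to infinity (Example \ref{ex:three}).

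Our second result concerns sets which are H\"older regular of order $q\geq2$; see Definition \ref{def:holder}. In this case the method of alternating projections converges at the rate $O(k^{-1/(2q-2)})$; see \cite{BLY14} and \cite[Theorem 3.3]{BLT}. In Theorem \ref{thm:rate} we prove that for
\begin{equation}\label{power}
r_k=c\,(k+1)^{-\alpha},\qquad c,\alpha>0,
\end{equation}
we have $\|x_k-x_\infty\|=O(k^{-s})$ for every $s<\sigma(\alpha)$, where
\begin{equation}\label{sigma}
\sigma(\alpha):=\begin{cases}
\alpha,&\text{if } \alpha<\frac1{q-1},\\[1mm]
\frac{1-\alpha}{q-2},&\text{if } \frac1{q-1}\leq\alpha<\frac q{2q-2},\\[1mm]
\frac1{2q-2},&\text{if } \alpha\geq\frac q{2q-2}.
\end{cases}
\end{equation}
The middle range is empty when $q=2$. Since $\sup_\alpha\sigma(\alpha)=1/(q-1)$, \emph{overrelaxations double the classical exponent}. The gain occurs only in the nonsummable range. The best $\alpha$ depends on $q$, but $\alpha=1/2$ already improves the classical exponent for all $q>2$. Example \ref{ex:sharp} shows that $\sigma(\alpha)$ is sharp, except possibly at the single point $(q,\alpha)=(2,1)$, and that no sequence $r_k\downarrow0$ guarantees an exponent above $1/(q-1)$.

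Other ways of accelerating projection methods are known. Relaxation parameters in $(0,2]$ \cite{FG21} and Chebyshev polynomials \cite{ZC26} improve local linear rates at regular intersections, and perturbations designed for acceleration are studied in \cite{BGK19}. The exponent $1/(q-1)$ for the distance to $C$ can be obtained by applying a restarted accelerated gradient method \cite{RA20} to $d^2(\cdot,A)+d^2(\cdot,B)$. What is new here is that the finitely convergent method \eqref{method} achieves this exponent as it stands, for its last iterate, with no momentum, averaging or restarts. We know of no earlier rate for this method when $\interior C=\emptyset$.

Our setting is narrower than that of \cite{KRZ21} in some respects. We do not treat general cutters or relaxation parameters. We use the initialization $x_0\in B$, which costs one projection, and we do not know whether it can be dropped. More than two sets are handled through a product space.

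The paper is organized as follows. Section \ref{sec:prelim} contains the tools, including the energy inequality. Convergence is proved in Section \ref{sec:conv} and the rates in Section \ref{sec:rate}. Section \ref{sec:many} deals with more than two sets.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\{x_k\}_{k=0}^\infty$ is generated by \eqref{method}--\eqref{pdn} with $r_k\downarrow0$, and $\mathbb B(z,R)$ denotes a closed ball. The letter $M$ stands for positive constants which may change from line to line. They may depend on the sets and on the trajectory, but not on the running indices. Intervals of indices consist of integers.

\subsection{Basic identities}

For $y\in\mathcal H$, put $h_k(y):=\langle p_k-y,n_k\rangle$. By the characterization of the metric projection, $h_k(y)\geq0$ for all $y\in X_k$. Expanding the squares in $x_k=p_k+d_kn_k$ and $x_{k+1}=p_k-r_kn_k$, we get
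\begin{equation}\label{idx}
\|x_{k+1}-y\|^2=\|x_k-y\|^2-d_k^2+r_k^2\|n_k\|^2-2(d_k+r_k)h_k(y).
\end{equation}
If $k\geq1$ and $d_{k-1}>0$, then the same expansions give
\begin{equation}\label{idp}
\|p_k-y\|^2=\|p_{k-1}-y\|^2+r_{k-1}^2-d_k^2-2r_{k-1}h_{k-1}(y)-2d_kh_k(y).
\end{equation}
Set $p_{-1}:=x_0$, $n_{-1}:=0$ and $r_{-1}:=r_0$, and define
\[
u_k:=(-1)^kn_k,\qquad g_k:=(-1)^k(p_{k-1}-p_k)\in B-A.
\]
Since $p_k+d_kn_k=p_{k-1}-r_{k-1}n_{k-1}$, for all $k\geq0$ we have
\begin{equation}\label{idu}
d_ku_k=r_{k-1}u_{k-1}+g_k\qquad\text{and}\qquad\|p_k-p_{k-1}\|\leq d_k+r_{k-1}.
\end{equation}

\subsection{H\"older regular sets}

The following notion is bounded H\"older regularity with uniform exponent $1/q$ in the sense of \cite{BLT}.

\begin{definition}\label{def:holder}
A finite family of closed convex sets $C_i$ with nonempty intersection is \emph{H\"older regular of order} $q\geq1$ if for each bounded $S\subset\mathcal H$ there is $\kappa>0$ such that
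\[
d^q\Big(x,\bigcap_iC_i\Big)\leq\kappa\max_id(x,C_i),\qquad x\in S.
\]
\end{definition}

Regularity of order $1$ is bounded linear regularity, and regularity of a given order implies regularity of every higher order. We have $d(x_k,X_k)=d_k$ and $d(x_k,X_{k-1})\leq r_{k-1}$. Hence, if $\{A,B\}$ is H\"older regular of order $q$ and the trajectory is bounded, then
\begin{equation}\label{eb}
d^q(x_k,C)\leq M(d_k+r_{k-1}),\qquad k\geq1.
\end{equation}
The next lemma records what the usual argument yields when the overrelaxations are treated as errors.

\begin{lemma}\label{lem:plain}
Assume that \eqref{power} holds and that \eqref{eb} holds for some $q\geq1$. If $s>0$ satisfies $qs\leq\alpha$ and $2(q-1)s\leq1$, then $d(x_k,C)=O(k^{-s})$.
\end{lemma}

\begin{proof}
Put $\beta_k:=d^2(x_k,C)$. By \eqref{idx} with $y=P_C(x_k)$ and by \eqref{eb}, there are $c_1,c_2>0$ such that
\[
\beta_{k+1}\leq\beta_k-c_1\beta_k^q+c_2k^{-2qs},\qquad k\geq1.
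\]
Let $\gamma_k:=\Gamma k^{-2s}$, where $c_1(\Gamma/2)^q\geq2c_2$. If $\beta_k\leq\gamma_k/2$, then $\beta_{k+1}\leq(1/2+c_2/\Gamma)\gamma_k$. If $\gamma_k/2\leq\beta_k\leq\gamma_k$, then
\[
\beta_{k+1}\leq\big(1-c_12^{-q-1}\Gamma^{q-1}k^{-2(q-1)s}\big)\gamma_k.
\]
There are $k_0$ and $\Gamma_0$ such that both factors are at most $1-2s/k$ whenever $k\geq k_0$ and $\Gamma\geq\Gamma_0$. Note that $(1-2s/k)\gamma_k\leq\gamma_{k+1}$. It remains to choose $\Gamma\geq\Gamma_0$ with $\beta_{k_0}\leq\gamma_{k_0}$ and to use induction.
\end{proof}

\subsection{A dichotomy}

Under (H1), we replace $A$ and $B$ by the closed convex hulls of
\begin{equation}\label{hulls}
C\cup\{p_0,p_2,p_4,\ldots\}\qquad\text{and}\qquad C\cup\{p_{-1},p_1,p_3,\ldots\},
\end{equation}
respectively. This changes neither $C$ nor the trajectory. It preserves H\"older regularity, because the sets become smaller. This reduction is in force in the rest of this section and in the proofs of Theorems \ref{thm:conv} and \ref{thm:rate}. Under (H2), the sets are left unchanged.

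\begin{lemma}\label{lem:dich}
Assume (H1) or (H2). Then there is $e\in\mathcal H$ for which one of the following cases holds:
\begin{enumerate}[(I)]
\item $e=0$, $\dim\mathcal H<\infty$ and $\ri A\cap\ri B\neq\emptyset$.
\item $\|e\|=1$, $\langle g,e\rangle\geq0$ for all $g\in B-A$, and $\langle g_{k_*},e\rangle>0$ for some $k_*\geq0$.
\end{enumerate}
Moreover, put $C(\mu):=(A+\mu e)\cap(B-\mu e)$. For each bounded $S\subset\mathcal H$ there is $K>0$ such that, for all $a\in A\cap S$ and $b\in B\cap S$, one can find $\mu\geq0$ and $y\in C(\mu)$ with
\begin{equation}\label{correct}
\mu+\Big\|y-\frac{a+b}2\Big\|\leq K\|a-b\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $D:=B-A$ and $V:=\spn D$, so that $0\in D$, and $V=\mathcal H$ under (H2). The interior $U$ of $D$ relative to $V$ is nonempty, convex and dense in $D$. Under (H1) we have $U=\ri B-\ri A$ \cite[Corollary 6.6.2]{Roc70}. Under (H2) we have $U=\interior B-A$, since this set is open, convex and dense in $D$.

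\step1 The cone $D^*:=\{v\in V\colon\langle v,g\rangle\geq0\text{ for all }g\in D\}$ meets $U$. Otherwise, the separation theorem gives a nonzero $v\in V$ such that $\langle v,\cdot\rangle$ is nonnegative on $U$ and nonpositive on $D^*$. The first property means that $v\in D^*$, and the second then gives $\|v\|^2\leq0$, a contradiction.

If $0\in U$, which is impossible under (H2), then we put $v_0:=e:=0$ and (I) holds. Otherwise we choose $v_0\in D^*\cap U$ and put $e:=v_0/\|v_0\|$. To obtain (II), we have to find $k_*$. Under (H2) we have $g_0=x_0-p_0\in U$, so $\langle g_0,e\rangle>0$. Under (H1), suppose that $\langle g_k,e\rangle=0$ for all $k$. We have $\langle a,e\rangle\leq\langle z,e\rangle\leq\langle b,e\rangle$ for all $a\in A$, $z\in C$ and $b\in B$. Hence $\langle\cdot,e\rangle$ is constant on the union of the sets \eqref{hulls}, and so it vanishes on $D$. This contradicts $v_0\in D$.

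\step2 There are $\eta>0$ and a bounded set $S'$ such that
\[
\mathbb B(v_0,\eta)\cap V\subset(B\cap S')-(A\cap S').
\]
Under (H2), this follows from $v_0\in\interior B-A$. Under (H1), take a simplex in $D$ which is a neighborhood of $v_0$ in $V$, write each vertex as a difference of a point of $B$ and a point of $A$, and form convex combinations.

We now use a convex combination in the manner of \cite[Lemma 5]{GPR67}. If $a=b$, take $y:=a$ and $\mu:=0$. Otherwise put $g:=b-a$ and choose $a'\in A\cap S'$ and $b'\in B\cap S'$ with $b'-a'=v_0-\eta g/\|g\|$. For $\lambda:=\|g\|/(\eta+\|g\|)$, the points
\[
a'':=(1-\lambda)a+\lambda a'\in A,\qquad b'':=(1-\lambda)b+\lambda b'\in B
\]
satisfy $b''-a''=\lambda v_0$. Thus $y:=(a''+b'')/2$ belongs to $C(\mu)$ for $\mu:=\lambda\|v_0\|/2$. Since $\lambda\leq\|g\|/\eta$ and $S\cup S'$ is bounded, \eqref{correct} follows.
\end{proof}

\subsection{A logarithmic energy}

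Assume that case (II) holds and put $\tau_k:=\langle u_k,e\rangle$. By \eqref{idu},
\[
d_k\tau_k=r_{k-1}\tau_{k-1}+\langle g_k,e\rangle.
\]
Since $\tau_{-1}=0$, induction shows that $\tau_k\geq0$ for all $k$, and that $d_k>0$ and $0<\tau_k\leq1$ for all $k\geq k_*$. We can therefore define the nonnegative numbers
\[
\ell_k:=-\log\tau_k\quad(k\geq k_*),\qquad\delta_k:=\log\frac{d_k\tau_k}{r_{k-1}\tau_{k-1}}\quad(k>k_*).
\]
They satisfy
\begin{equation}\label{ell}
\ell_k-\ell_{k-1}=\log\frac{d_k}{r_{k-1}}-\delta_k.
\end{equation}
For $k\geq k_*$, we define the energies
\begin{equation}
E_k(y):=\|p_k-y\|^2+2r_k^2\ell_k,\qquad E_k:=\min_{z\in C}E_k(z)=d^2(p_k,C)+2r_k^2\ell_k.
\end{equation}

\begin{lemma}\label{lem:energy}
In case (II), for all $k>k_*$, $\mu\geq0$ and $y\in C(\mu)$, we have
\begin{equation}\label{energy}
E_k(y)\leq E_{k-1}(y)-G_k+2\mu(r_{k-1}\tau_{k-1}+d_k\tau_k),
\end{equation}
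where
\begin{equation}\label{G}
G_k:=(d_k-r_{k-1})^2+2r_{k-1}^2\delta_k+2(r_{k-1}^2-r_k^2)\ell_k
\end{equation}
is a sum of three nonnegative terms. In particular, $\{E_k(z)\}_{k\geq k_*}$ is nonincreasing for each $z\in C$, and $E_k\leq E_{k-1}-G_k$.
\end{lemma}

\begin{proof}
For each $j$ we have $y-(-1)^j\mu e\in X_j$, and therefore $h_j(y)\geq-\mu\tau_j$. Write $r:=r_{k-1}$. By \eqref{idp} and \eqref{ell},
\begin{align*}
E_k(y)-E_{k-1}(y)\leq{}&r^2-d_k^2+2r^2\log\frac{d_k}r\\
&-2r^2\delta_k-2(r^2-r_k^2)\ell_k+2\mu(r\tau_{k-1}+d_k\tau_k).
\end{align*}
Since $\log t\leq t-1$, the first three terms add up to at most $-(d_k-r)^2$. This proves \eqref{energy}. The last assertions follow by taking $\mu=0$.
\end{proof}

\section{Asymptotic Convergence}\label{sec:conv}

In this section we show that no summability condition is needed for two sets.

\begin{theorem}\label{thm:conv}
Let $\{x_k\}_{k=0}^\infty$ be generated by \eqref{method}--\eqref{pdn}. Assume that
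\begin{enumerate}[(i)]
\item $C\neq\emptyset$;
\item $r_k\downarrow0$;
\item (H1) or (H2) holds.
\end{enumerate}
Then $\{x_k\}_{k=0}^\infty$ converges weakly to some $x_\infty\in C$. In particular, it converges in norm under (H1).
\end{theorem}

\begin{proof}
Step 1 treats case (II) of Lemma \ref{lem:dich}, and Steps 2 and 3 treat case (I).

\step1 In case (II), Lemma \ref{lem:energy} shows that $\{p_k\}$ is bounded and $\sum_kG_k<\infty$. Thus $d_k\to0$ and, by \eqref{idu}, $\|p_k-p_{k-1}\|\to0$. Consequently, every weak cluster point of $\{p_k\}$ lies in $C$. We conclude by Opial's argument \cite{Opi67}. If $z$ and $z'$ are two such points, then
\[
E_k(z)-E_k(z')=2\langle p_k,z'-z\rangle+\|z\|^2-\|z'\|^2
\]
converges. Hence $\langle z,z'-z\rangle=\langle z',z'-z\rangle$, that is, $z=z'$. So $p_k\rightharpoonup x_\infty\in C$, and $x_k\rightharpoonup x_\infty$ because $\|x_{k+1}-p_k\|\leq r_k$.

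Moreover, for $j\geq k\geq k_*$ and $z:=P_C(p_k)$, we have $\|p_j-z\|^2\leq E_j(z)\leq E_k$. By the weak lower semicontinuity of the norm,
\begin{equation}\label{tailII}
\|x_{k+1}-x_\infty\|\leq r_k+2\sqrt{E_k}.
\end{equation}

\step2 In case (I), we may assume after a translation that $0\in\ri A\cap\ri B$. Put $V_j:=\spn X_j$, $L:=V_0\cap V_1$ and $x^\perp:=x-P_Lx$. As the dimension is finite, there is $\kappa\geq1$ such that
\[
\|x^\perp\|\leq\kappa\max\{d(x,V_0),d(x,V_1)\},\qquad x\in\mathcal H.
\]
Call a point $z\in C$ \emph{$R$-deep} if $\mathbb B(z,R)\cap V_j\subset X_j$ for $j=0,1$. Fix $k\geq1$ and put $r:=r_{k-1}$ and $R:=6\kappa^2r$. We claim that every $R$-deep point $z$ satisfies
\begin{equation}\label{deep}
\|x_j-z\|\leq\|x_k-z\|+3\kappa r,\qquad j\geq k.
\end{equation}

Let $j\geq k$ and $\nu:=\|P_{V_j}n_j\|$. Then $\|P_Ln_j\|\leq\nu\leq1$, and $h_j(z)\geq R\nu$ because $z$ is $R$-deep. Furthermore, $p_j^\perp\in V_j$ and
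\[
\|p_j^\perp\|\leq\kappa\|p_j-p_{j-1}\|\leq\kappa(d_j+r).
\]
Since $z\in L$, it follows that
\begin{align*}
\|P_Lx_{j+1}-z\|^2-\|P_Lx_j-z\|^2
&=(r_j^2-d_j^2)\|P_Ln_j\|^2-2(d_j+r_j)\big(h_j(z)-\langle p_j^\perp,n_j\rangle\big)\\
&\leq(d_j+r_j)\,\nu\,\big(r-2R+2\kappa(d_j+r)\big).
\end{align*}
Hence
\begin{equation}\label{Lpart}
\|P_Lx_{j+1}-z\|\leq\|P_Lx_j-z\|\qquad\text{whenever }d_j\leq4\kappa r.
\end{equation}
Consider
\[
\Phi_j:=\max\big\{\|x_j-z\|^2,\ \|P_Lx_j-z\|^2+9\kappa^2r^2\big\}.
\]
We check that $\Phi_{j+1}\leq\Phi_j$. If $d_j\leq r$, then $\|x_{j+1}^\perp\|\leq\|p_j^\perp\|+r\leq3\kappa r$. So $\Phi_{j+1}$ equals its second entry, and \eqref{Lpart} applies. If $r<d_j\leq4\kappa r$, then neither entry increases, by \eqref{idx} and \eqref{Lpart}. If $d_j>4\kappa r$, then \eqref{idx} gives
\[
\Phi_{j+1}\leq\|x_{j+1}-z\|^2+9\kappa^2r^2\leq\|x_j-z\|^2\leq\Phi_j.
\]
Thus $\|x_j-z\|^2\leq\Phi_k\leq\|x_k-z\|^2+9\kappa^2r^2$, which proves \eqref{deep}.

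\step3 The origin is $R_0$-deep for some $R_0>0$. Applying \eqref{deep} with $z=0$ and a large $k$, we see that the trajectory is bounded. For large $k$ we have $t:=6\kappa^2r_{k-1}/R_0\leq1$, and the point $z:=(1-t)P_C(x_k)$ is $tR_0$-deep by convexity. Hence \eqref{deep} yields
\begin{equation}\label{tailI}
\sup_{j\geq k}\|x_j-x_k\|\leq2d(x_k,C)+Mr_{k-1}.
\end{equation}
Since $r_k\to0$, identity \eqref{idx} with $y\in C$ forces $\liminf_kd_k=0$. As $d(x_k,X_{k-1})\leq r_{k-1}$, some subsequence of $\{x_k\}$ converges to a point $x_\infty\in C$. By \eqref{tailI}, so does the whole sequence.
\end{proof}

\section{Rate of Convergence}\label{sec:rate}

We now show that slowly decreasing overrelaxations can improve the rate.

\begin{theorem}\label{thm:rate}
In the setting of Theorem \ref{thm:conv}, assume in addition that
\begin{enumerate}[(i)]\setcounter{enumi}{3}
\item $\{A,B\}$ is H\"older regular of order $q\geq2$;
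\item $r_k=c\,(k+1)^{-\alpha}$ for some $c,\alpha>0$.
\end{enumerate}
Then $\|x_k-x_\infty\|=O(k^{-s})$ for every $s<\sigma(\alpha)$, where $\sigma$ is given by \eqref{sigma}.
\end{theorem}

\begin{proof}
After two easy cases in Step 1, we show that if $E_k$ remains almost constant for a long time, then it consists mostly of the term $2r_k^2\ell_k$. The last term of \eqref{G} then forces $E_k$ to decrease almost as fast as $r_k^2$. We compare the iterates with averages over windows of growing length. This idea is borrowed from the last-iterate analysis of subgradient methods \cite{SZ13}; here both the windows and the weights have to be chosen from the trajectory.

\step1 In case (I) we have $C(\mu)=C$. Applying \eqref{correct} to the pair $p_{k-1},p_k$ and using \eqref{idu}, we obtain \eqref{eb} with $q=1$. Lemma \ref{lem:plain} and \eqref{tailI} give $\|x_k-x_\infty\|=O(k^{-\alpha})$. This suffices, since $\sigma(\alpha)\leq\alpha$.

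Next let $\alpha\geq q/(2q-2)$. Lemma \ref{lem:plain} gives $d(x_k,C)=O(k^{-1/(2q-2)})$. By \eqref{idx}, for all $j\geq k$,
\[
\|x_j-P_C(x_k)\|^2\leq d^2(x_k,C)+\sum_{i\geq k}r_i^2=O(k^{-1/(q-1)}),
\]
and the assertion follows on letting $j\to\infty$.

From now on we assume that case (II) holds and that $\alpha<q/(2q-2)\leq1$. In Steps 2--5 we fix integers $k\geq k_*$ and $N\geq2$ with $r_k\leq2r_{k+2N}$, and we put
\[
r:=r_k,\qquad J:=[k,k+2N],\qquad\Delta:=E_k-E_{k+2N}.
\]
We shall find $j\in J$, $\mu\geq0$ and $y\in C(\mu)$ such that
\begin{equation}\label{goal}
\|y\|\leq M,\qquad\mu\leq M\frac{E_k+r^2}{rN},\qquad E_j(y)\leq2r^2\ell_k+M(\Delta+r^2\log N),
\end{equation}
where $M$ depends on neither $k$ nor $N$. The point $y$ will come from \eqref{correct}, with $S$ the convex hull of $\{p_i\colon i\geq0\}$, so the first inequality is automatic. Since $r/2\leq r_i\leq r$ on $J$, Lemma \ref{lem:energy} gives
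\begin{equation}\label{budget}
\sum_{i=k+1}^{k+2N}(d_i-r_{i-1})^2\leq\Delta,\qquad\sum_{i=k+1}^{k+2N}\delta_i\leq\frac{2\Delta}{r^2},\qquad\max_{i\in J}\ell_i\leq\frac{2E_k}{r^2}.
\end{equation}

\step2 We construct a first comparison point. Let $j_0$ be the smallest $i\in[k+1,k+N]$ with $d_i\leq2r_{i-1}$. If there is none, let $j_0$ minimize $d_i$ over this interval. We have $\log\theta\leq(\theta-1)^2$ for $\theta\geq2$, and $d_i\leq2r_{i-1}$ holds for at most one $i\in[k+1,j_0]$. Hence, by \eqref{ell} and \eqref{budget},
\[
\ell_{j_0}\leq\ell_k+1+4\Delta/r^2.
\]
Applying \eqref{correct} to the pair $p_{j_0-1},p_{j_0}$, we get $y_0\in C(\mu_0)$ with
\[
\mu_0+\|y_0-p_{j_0}\|\leq M(d_{j_0}+r).
\]
Since $d_{j_0}\leq r+\sqrt\Delta$, it follows that
\begin{equation}\label{start}
E_{j_0}(y_0)\leq2r^2\ell_k+M(\Delta+r^2).
\end{equation}
Suppose that $d_i>2r_{i-1}$ for all $i\in[k+1,k+N]$. Then $d_{j_0}>r$ and, by \eqref{budget}, $\Delta\geq Nd_{j_0}^2/4\geq Nrd_{j_0}/4$. So $\mu_0\leq M\Delta/(rN)$, and \eqref{goal} holds for $j_0$, $\mu_0$ and $y_0$. In Steps 3 and 4 we may therefore assume that $d_{j_0}\leq2r$, which gives $\mu_0\leq Mr$.

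\step3 We construct further comparison points by averaging. For $i\in J$, put
\[
\Theta_i:=\delta_{k+1}+\ldots+\delta_i,\qquad w_i:=\exp(\ell_i+\Theta_i),
\]
where $\Theta_k=0$. By \eqref{ell}, $w_i/w_{i-1}=d_i/r_{i-1}$. Hence \eqref{idu} takes the telescoping form
\begin{equation}\label{tele}
w_iu_i-w_{i-1}u_{i-1}=\frac{w_{i-1}}{r_{i-1}}\,g_i.
\end{equation}
Call the integer $\lfloor\log w_i\rfloor$ the \emph{level} of $i$. By \eqref{budget} and $\Delta\leq E_k$, at most $\Lambda:=1+4E_k/r^2$ levels occur in $J$.

Given $j_t$, let $j_{t+1}$ be the smallest index in $J$ such that $[j_t,j_{t+1}]$ contains $2^t+1$ indices of the same level. Let $T\geq0$ be the first $t$ for which there is no such index, and put $j_{T+1}:=k+2N$. For $t\leq T$, the interval $[j_t,j_{t+1}]$ contains at most $2^{t+1}$ indices of each level. Thus $N\leq j_{T+1}-j_0\leq2^{T+2}\Lambda$. On the other hand, $j_{t+1}-j_t\geq2^t$ for $t<T$, so $2^T\leq2N$. Therefore
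\begin{equation}\label{T}
2^{-T}\leq4\Lambda/N\qquad\text{and}\qquad T\leq M\log N.
\end{equation}

Fix $t<T$. Let $l$ be the level of $j_{t+1}$, and let $i_t$ be the first index of level $l$ in $[j_t,j_{t+1}]$. By the minimality of $j_{t+1}$, the interval $[i_t,j_{t+1}-1]$ contains $2^t$ indices of level $l$. Hence
\[
W:=\sum_{i=i_t+1}^{j_{t+1}}\frac{w_{i-1}}{r_{i-1}}\geq\frac{2^t\exp(l)}r.
\]
Write $g_i=b_i-a_i$, where $a_i\in A$ and $b_i\in B$ are the points $p_{i-1}$ and $p_i$ in the appropriate order. Let $\bar a\in A$ and $\bar b\in B$ be the averages of the $a_i$ and of the $b_i$ over $i\in[i_t+1,j_{t+1}]$, with weights $w_{i-1}/(r_{i-1}W)$. By \eqref{tele},
\[
\|\bar b-\bar a\|\leq\frac{w_{i_t}+w_{j_{t+1}}}W\leq\frac{2\exp(l+1)}W\leq6r2^{-t}.
\]
Put $\bar y_t:=(\bar a+\bar b)/2$. By \eqref{correct}, there is $y_{t+1}\in C(\mu_{t+1})$ such that
\begin{equation}\label{yt}
\mu_{t+1}+\|y_{t+1}-\bar y_t\|\leq6Kr2^{-t}.
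\end{equation}
In particular, $\mu_t\leq Mr2^{-t}$ for all $0\leq t\leq T$.

\step4 We estimate the cost of passing from $y_t$ to $y_{t+1}$, where $t<T$. Put $\theta_t:=\Theta_{j_{t+1}}-\Theta_{j_t}$. An index $i\in[j_t,j_{t+1}]$ of level $l$ satisfies $l>\Theta_{j_t}-1$ and
\[
\tau_i=\exp(\Theta_i)/w_i\leq\min\{1,\exp(\Theta_{j_{t+1}}-l)\}.
\]
At most $\theta_t+2$ of these levels are less than or equal to $\Theta_{j_{t+1}}$. Over the remaining levels, the numbers $\exp(\Theta_{j_{t+1}}-l)$ add up to at most $2$. Consequently,
\begin{equation}\label{tausum}
\sum_{i=j_t}^{j_{t+1}}\tau_i\leq2^{t+1}(\theta_t+4).
\end{equation}
Next, $2\mu d_i\tau_i\leq2\mu r\tau_i+\mu^2\tau_i^2+(d_i-r_{i-1})^2$. The last term is at most $G_i$, so \eqref{energy} implies that
\[
E_i(y)\leq E_{i-1}(y)+\mu(2r+\mu)(\tau_{i-1}+\tau_i),\qquad y\in C(\mu).
\]
Combining this with \eqref{tausum} and with $\mu_t,\mu_{t+1}\leq Mr2^{-t}$, we obtain
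\begin{equation}\label{cost}
E_{i'}(y)\leq E_i(y)+Mr^2(1+\theta_t)\qquad\text{for }y\in\{y_t,y_{t+1}\}\text{ and }j_t\leq i\leq i'\leq j_{t+1}.
\end{equation}

By construction, $\bar y_t=\sum_i\lambda_ip_i$ is a convex combination of the points $p_i$ with $i\in[j_t,j_{t+1}]$. Thus
\[
\sum_i\lambda_iE_i(y)=\sum_i\lambda_iE_i(\bar y_t)+\|y-\bar y_t\|^2,\qquad y\in\mathcal H.
\]
Using this identity, \eqref{yt}, and \eqref{cost} twice, we get
\begin{align*}
E_{j_{t+1}}(y_{t+1})&\leq\sum_i\lambda_iE_i(y_{t+1})+Mr^2(1+\theta_t)\\
&\leq\sum_i\lambda_iE_i(y_t)+\|y_{t+1}-\bar y_t\|^2+Mr^2(1+\theta_t)\\
&\leq E_{j_t}(y_t)+Mr^2(1+\theta_t).
\end{align*}
By \eqref{budget}, $r^2\sum_{t<T}\theta_t\leq2\Delta$. Summing over $t<T$ and using \eqref{start} and \eqref{T}, we conclude that \eqref{goal} holds for $j_T$, $\mu_T$ and $y_T$.

\step5 Let $j$, $\mu$ and $y$ satisfy \eqref{goal}. The distances from $y$ to $A$ and to $B$ are at most $\mu$, so $d(y,C)\leq M\mu^{1/q}$ by (iv). By the triangle inequality in $\mathcal H\times\mathbb R$,
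\[
\sqrt{E_{k+2N}}\leq\sqrt{E_j}\leq\sqrt{E_j(y)}+d(y,C).
\]
Hence there is $M_0$, independent of $k$ and $N$, such that
\begin{equation}\label{window}
\sqrt{E_{k+2N}}\leq\sqrt{2r_k^2\ell_k+M_0\big(E_k-E_{k+2N}+r_k^2\log N\big)}+M_0\Big(\frac{E_k+r_k^2}{r_kN}\Big)^{1/q}.
\end{equation}

\step6 Let $0<s<\sigma(\alpha)$. In the present range of $\alpha$, this means that
\begin{equation}\label{srange}
s<\alpha\qquad\text{and}\qquad(q-2)s<1-\alpha.
\end{equation}
Choose $\varepsilon\in(0,1/4)$ so small that $\vartheta:=1-(2M_0+3)\varepsilon$ satisfies $\vartheta\alpha>s$. Put $F_m:=m^{2s}E_m$ and $m':=m+\lfloor\varepsilon m\rfloor$. We claim that
\begin{equation}\label{claim}
F_{m'}\leq\max\{1,F_m\}\qquad\text{for all large }m.
\end{equation}
Suppose that this fails for arbitrarily large $m$. For such $m$, we have
\begin{equation}\label{contra}
E_{m'}>(2m)^{-2s}\qquad\text{and}\qquad E_{m'}>(1+\varepsilon)^{-2s}E_m\geq(1-2\varepsilon)E_m.
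\end{equation}
Let $N:=\lfloor m/\log m\rfloor$ and $k\in[m,m'-2N]$. If $m$ is large, then $r_k\leq2r_{k+2N}$, so \eqref{window} applies. By \eqref{contra} and the monotonicity of the energy, $E_k>(2m)^{-2s}$ and $E_{k+2N}\geq(1-2\varepsilon)E_k$. In view of \eqref{srange} and $q\geq2$, both quantities
\[
\frac{r_k^2\log N}{E_k}=O\big(m^{2s-2\alpha}\log m\big),\qquad
\frac{E_k+r_k^2}{r_kNE_k^{q/2}}=O\big(m^{(q-2)s+\alpha-1}\log m\big)
\]
tend to zero as $m\to\infty$, uniformly in $k$. Dividing \eqref{window} by $\sqrt{E_k}$, we obtain, for large $m$,
\[
2r_k^2\ell_k\geq\big(1-2\varepsilon-2M_0\varepsilon-o(1)\big)E_k\geq\vartheta E_k.
\]
We now use the last term of \eqref{G} and Bernoulli's inequality. For $k\in[m+1,m'-2N]$, they give
\[
E_{k-1}\geq\Big(1+\vartheta\Big(\frac{r_{k-1}^2}{r_k^2}-1\Big)\Big)E_k\geq\Big(\frac{r_{k-1}}{r_k}\Big)^{2\vartheta}E_k.
\]
Hence $E_{m'}/E_m\leq(r_{m'-2N}/r_m)^{2\vartheta}$. The right-hand side tends to $(1+\varepsilon)^{-2\vartheta\alpha}<(1+\varepsilon)^{-2s}$, which contradicts \eqref{contra}. This proves \eqref{claim}.

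Starting from a large $m$, we see that $F$ is bounded along the sequence $m,m',m'',\ldots$. The ratios of its consecutive terms are at most $2$, and $\{E_k\}$ is nonincreasing. Therefore $E_k=O(k^{-2s})$, and \eqref{tailII} completes the proof.
\end{proof}

The exponents in Theorem \ref{thm:rate} cannot be increased, even in the plane.

\begin{example}[Sharpness]\label{ex:sharp}
Let $q\geq2$, let $r_k\downarrow0$ be arbitrary and put $\lambda:=1/(2q(2r_0+1))$. In $\mathbb R^2$, consider
\[
A:=\{(\xi,\zeta)\colon\zeta\leq0\},\qquad B:=\{(\xi,\zeta)\colon\zeta\geq\lambda|\xi|^q\},\qquad x_0:=(1,1).
\]
Then $C=\{0\}$. If $x$ is within distance $\varepsilon$ of both sets, then $P_B(x)=(\xi,\zeta)$ satisfies $\lambda|\xi|^q\leq\zeta\leq2\varepsilon$. So the pair is H\"older regular of order $q$.

Write $x_k=(\xi_k,\zeta_k)$. Suppose that $k$ is even, $0<\xi_k\leq1$ and $\zeta_k>0$. Then $x_{k+1}=(\xi_k,-r_k)$ and $d_{k+1}\leq r_k+\xi_k^q$. Moreover, $p_{k+1}=(t,\lambda t^q)$ for some $t\in(0,\xi_k)$, and $n_{k+1}$ is the unit vector in the direction $(\lambda qt^{q-1},-1)$. Hence $\zeta_{k+2}>0$ and
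\[
\xi_k\geq\xi_{k+2}\geq\xi_k\big(1-\lambda q(2r_k+\xi_k^q)\xi_k^{q-2}\big)\geq\xi_k/2.
\]
By induction, this holds for all even $k$. Since $\xi_k\to0$ by Theorem \ref{thm:conv}, we must have
\begin{equation}\label{div}
\sum_{k\text{ even}}\big(r_k\xi_k^{q-2}+\xi_k^{2q-2}\big)=\infty.
\end{equation}

Assume now that $\|x_k\|=O(k^{-s})$ for some $s>0$. As $r_k\leq\|x_{k+1}\|$ for even $k$, we have $r_k=O(k^{-s})$. Then \eqref{div} forces $s\leq1/(q-1)$, whatever the sequence $r_k\downarrow0$. If \eqref{power} holds, then $s\leq\alpha$, and \eqref{div} forces
\[
\alpha+(q-2)s\leq1\qquad\text{or}\qquad(2q-2)s\leq1.
\]
For $(q,\alpha)\neq(2,1)$, these inequalities imply that $s\leq\sigma(\alpha)$.
\end{example}

\begin{example}[Semidefinite Feasibility]
Let $A$ be an affine space of symmetric matrices and let $B$ be the positive semidefinite cone. If the problem is feasible and has singularity degree $d\geq1$, then $\{A,B\}$ is H\"older regular of order $2^d$ by Sturm's error bound \cite{Stu00}. The corresponding rate for alternating projections is $O(k^{-1/(2^{d+1}-2)})$ \cite{DLW17}. By Theorem \ref{thm:rate}, for every $s<1/(2^d-1)$, method \eqref{method} converges at the rate $O(k^{-s})$ when $s<\alpha<1/(2^d-1)$.
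\end{example}

\section{More Than Two Sets}\label{sec:many}

Let $C_1,\ldots,C_m$ be closed convex subsets of a Euclidean space $\mathcal E$ with nonempty intersection. Consider first the cyclic version of \eqref{method}--\eqref{pdn}, in which $X_k:=C_{1+(k\bmod m)}$ and $x_0\in C_m$. Identity \eqref{idx} remains valid. If $\sum_kr_k^2<\infty$, it shows that the trajectory is quasi-Fej\'er monotone and that $d_k\to0$. All cluster points are then feasible, and convergence follows as in \cite{Com01}. In contrast with Theorem \ref{thm:conv}, the power $2$ in this condition cannot be replaced by any larger one.

\begin{example}[Divergence for Three Sets]\label{ex:three}
Let $\gamma>1$, and let $r_k\downarrow0$ satisfy $\sum_kr_k^{\gamma+1}=\infty$. In $\mathbb R^3$, with coordinates $(\xi,\eta,\zeta)$, consider the convex cones
\[
C_1:=\{\eta=0\},\qquad C_2:=\{\zeta\leq0\},\qquad C_3:=\{\xi\geq0,\ \zeta\geq0,\ |\eta|^\gamma\leq\xi^{\gamma-1}\zeta\}.
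\]
Their intersection is the nonnegative $\xi$-axis. The distance to it is at most $3\max_id(\cdot,C_i)$, so the family is even linearly regular. In the region $\xi>0$, the set $C_3$ is the epigraph of the differentiable convex function $f(\xi,\eta):=|\eta|^\gamma\xi^{1-\gamma}$.

Let $x_0:=(\xi_0,1,1)$ with $\xi_0\geq1$, and write $x_k=(\xi_k,\eta_k,\zeta_k)$. Suppose that $k$ is a multiple of $3$ and that $\xi_k\geq\xi_0$, $\eta_k\neq0$ and $\zeta_k>0$. Then $x_{k+2}=(\xi_k,\pm r_k,-r_{k+1})$, and so $0<d_{k+2}\leq2r_k$. Thus $p_{k+2}=(\xi,\eta,\zeta)$ satisfies $|\xi-\xi_k|\leq2r_0$ and $|\eta|\leq3r_0$. If $\xi_0$ is large enough in terms of $r_0$ and $\gamma$, it follows that $\xi_k/2\leq\xi\leq2\xi_k$ and that $v:=\nabla f(\xi,\eta)$ has norm at most $1/10$.

We have $n_{k+2}=(v,-1)/\sqrt{1+\|v\|^2}$. Hence the second coordinates of $p_{k+2}$ and $x_{k+3}$ differ from that of $x_{k+2}$ by at most $3r_k/10$. It follows that $|\eta|\geq r_k/2$ and $\eta_{k+3}\neq0$. Moreover, $\zeta_{k+3}>0$ and
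\[
\xi_{k+3}-\xi_k=(d_{k+2}+r_{k+2})\frac{(\gamma-1)(|\eta|/\xi)^\gamma}{\sqrt{1+\|v\|^2}}\geq\frac{\gamma-1}2\cdot\frac{r_{k+2}^{\gamma+1}}{(4\xi_k)^\gamma}.
\]
By induction, this holds for all multiples $k$ of $3$. The monotonicity of $\{r_k\}$ gives $\sum_jr_{3j+2}^{\gamma+1}=\infty$, and therefore $\xi_k\to\infty$. In particular, this applies to \eqref{power} with any $\alpha<1/2$ and $\gamma:=1/\alpha-1$.
\end{example}

The obstruction disappears in Pierra's product space \cite{Pie84}. We end with a single method for $m$ sets which always converges, has the rates of Theorem \ref{thm:rate}, and finds a solution in finitely many steps when there are interior points.

\begin{corollary}\label{cor:product}
In $\mathcal H:=\mathcal E^m$, let $A:=\{(z,\ldots,z)\colon z\in\mathcal E\}$ and $B:=C_1\times\ldots\times C_m$. Let $\{x_k\}_{k=0}^\infty$ be generated by \eqref{method}--\eqref{pdn} with $r_k\downarrow0$, and write $p_{2k}=(z_k,\ldots,z_k)$. Then the following statements hold:
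\begin{enumerate}[(i)]
\item $\{z_k\}_{k=0}^\infty$ converges to some $z_\infty\in\bigcap_iC_i$.
\item If \eqref{power} holds and $\{C_1,\ldots,C_m\}$ is H\"older regular of order $q\geq2$, then $\|z_k-z_\infty\|=O(k^{-s})$ for every $s<\sigma(\alpha)$.
\item If \eqref{power} holds and $\interior\bigcap_iC_i\neq\emptyset$, then $z_k\in\bigcap_iC_i$ for some $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\|p_k-x_\infty\|\leq\|x_k-x_\infty\|$, part (i) follows from Theorem \ref{thm:conv}. If $x$ is within distance $\varepsilon$ of $A$ and of $B$, then $P_A(x)=(z,\ldots,z)$ satisfies $\max_id(z,C_i)\leq2\varepsilon$. Hence $\{A,B\}$ inherits H\"older regularity, and (ii) follows from Theorem \ref{thm:rate}.

For (iii), choose $y_0\in A$ and $R_0>0$ with $\mathbb B(y_0,R_0)\subset B$. Because $A\cap\interior B\neq\emptyset$, the pair $\{A,B\}$ is boundedly linearly regular; see \cite{GPR67} or \cite[Lemma 2.9]{KRZ21}. The trajectory is bounded, so Lemma \ref{lem:plain} gives $d(x_k,C)=O(r_k)$.

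Suppose that $p_j\notin B$ for all even $j$. If $d_{j-1}=d_{j+1}=0$ for some even $j\geq2$, then $x_j,x_{j+1}\in B$. This is impossible, because $p_j$ lies on the segment joining these two points. Thus any four consecutive indices include an odd $j$ with $d_j>0$.

For large $k$, put $R:=2^{\alpha+2}r_k$ and $y:=(1-R/R_0)P_C(x_k)+(R/R_0)y_0$. Then $y\in A$, $\mathbb B(y,R)\subset B$ and $\|x_k-y\|\leq Mr_k$. By \eqref{idx}, each step $j\in[k,2k]$ increases the squared distance to $y$ by at most $r_k^2$. If $j$ is odd and $d_j>0$, then $h_j(y)\geq R$ and $r_j\geq2^{-\alpha}r_k$, so the step decreases it by at least $7r_k^2$. Consequently,
\[
0\leq M^2r_k^2-4r_k^2\lfloor k/4\rfloor,
\]
which is false for large $k$.
\end{proof}

\end{document}
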